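\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\hat{\mathcal{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\tmax}{\theta_{\max}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Sharp dimension and signal thresholds for covariance selection by pairwise likelihood truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated pairwise likelihood estimates a sparse covariance matrix by choosing bivariate scores through an $L_1$-penalized criterion. For $n$ observations on $p$ variables with tails of order $\exp(-t^r)$, Casa, Ferrari and Huang proved selection consistency in a range where $\log p$ is below $n^{r/(8+r)}$ and the number $m_0$ of nonzero covariances is below $n^{r/(32+4r)}$. We find the exact range for the same estimator and tuning rule. Under their conditions, on covariance graphs with bounded degree and a stable score covariance, consistency is guaranteed if and only if
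\[
\log p=o\big(n^{\min\{3r/8,\;2r/(4+r),\;1\}}\big)\quad\text{and}\quad\log m_0=o(n^{r/4}).
\]
Thus $m_0$ may grow exponentially, and for Gaussian tails the dimension exponent rises from $1/5$ to $2/3$. We also let the nonzero covariances vanish, and determine up to constants how small they may be. For arbitrary graphs, the exponent allowed for $m_0$ rises to $1/3$ with no new assumption, and to $2/3$ under a nondegeneracy condition. Finally, a modified criterion reaches $\log p=o(n)$ with only four moments.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many multivariate analyses begin by asking which pairs of variables are correlated. The answer defines co-expression networks in genomics, guides diversification in finance, and links distant sites in climate records. In these applications the variables often far outnumber the observations. It is then important to know how many variables, and how many correlated pairs, a selection method can handle.

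Let $X^{(1)},\dots,X^{(n)}$, $n\ge2$, be independent copies of a centred vector $X\in\mathbb R^p$ with positive definite covariance $\Theta=(\theta_{jk})$, and put $S=n^{-1}\sum_iX^{(i)}X^{(i)\top}$. The letters $e,f$ denote pairs $jk$ with $j<k$. Our target is the set $\cE=\{e:\theta_e\neq0\}$, which we view as the edge set of a graph. It has $m_0\geq1$ edges and maximum degree $d$. An estimator $\hE$ is selection consistent if $\Pr(\hE=\cE)\to1$.

Two families of methods are well understood. Penalized likelihood shrinks covariance entries to zero; see Lam and Fan \cite{LF} and Bien and Tibshirani \cite{BT}. Thresholding discards small entries of $S$ \cite{BL}. Rothman et al.\ \cite{RLZ} and Cai and Liu \cite{CL} show that, for light-tailed data, it recovers covariances larger than a multiple of $(\log p/n)^{1/2}$. The entrywise bounds on which thresholding rests were extended to Weibull-type tails by Kuchibhotla and Chakrabortty \cite{KC}, and to robust pilot estimators under four moments by Avella-Medina et al.\ \cite{ABFL}.

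A third approach uses composite likelihood \cite{Lin,CR,VRF}. Huang and Ferrari \cite{HF} choose sub-likelihoods by penalizing the distance between the composite score and the full score. Di Caterina and Ferrari \cite{DF} prove selection consistency for an adaptive version, assuming among other things that the estimated score covariance has eigenvalues bounded away from zero and infinity. Casa, Ferrari and Huang \cite{CFH} develop the truncated pairwise likelihood (TPL) estimator of a covariance matrix. Their main result, Theorem 4 of \cite{CFH}, assumes tails of order $\exp(-t^r)$ and nonzero covariances bounded away from zero. It gives selection consistency when, for some $c>0$,
\begin{equation}\label{eq:old}
\begin{gathered}
p=o\{\exp(n^{r_1-c})\},\qquad m_0=o(n^{r_2-c}),\\
0<r_1<\frac r{8+r},\qquad r_2=\min\Big\{\frac r{32+4r},\ \frac{4+r}{32+4r}-\frac{r_1}4\Big\}.
\end{gathered}
\end{equation}
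For Gaussian tails this permits fewer than $n^{1/20}$ correlated pairs. To our knowledge, \eqref{eq:old} is the best available guarantee for TPL, and no necessary conditions specific to this estimator are known.

Here we obtain matching upper and lower bounds. Define
\begin{equation}\label{eq:Lambda}
L=\log(n+p),\qquad
\Lambda_n=\frac Ln+\frac{L^{1+4/r}}{n^2}+\frac{L^{8/r}}{n^3},\qquad
\kappa=\min\Big\{1,\ \frac{2r}{4+r},\ \frac{3r}8\Big\},
\end{equation}
so that $\Lambda_n\to0$ exactly when $\log p=o(n^\kappa)$. Suppose that $d$ and a stability constant $K$, defined in Section \ref{sec:prop}, are bounded. This covers nondegenerate banded, block diagonal and lattice structures. We show that the smallest covariance which TPL is guaranteed to recover has order $\Lambda_n^{1/2}$. For covariances bounded away from zero, the exact range of consistency is $\log p=o(n^\kappa)$ and $\log m_0=o(n^{r/4})$. Outside this range there are distributions for which no value of the penalty selects the right model. For arbitrary graphs we give sufficient conditions that strictly contain \eqref{eq:old}.

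The upper bounds come from a cancellation. Once the marginal scores are eliminated, two pairs interact only if they share a variable, and their interaction is proportional to the product of their covariances. We combine this with the primal--dual witness argument of Wainwright \cite{Wai}, measuring stability by a row-sum norm as in Ravikumar et al.\ \cite{RWRY}. The lower bounds exploit a single large observation, a mechanism familiar from work on the largest sample correlation \cite{SZ}. In TPL such an observation can promote a null pair, and it can also cancel the coefficient of a strongly correlated pair.

Section \ref{sec:method} recalls the estimator and derives the reduced criterion. Section \ref{sec:prop} states the main results, Section \ref{sec:ex} applies them to specific covariance structures, and Section \ref{sec:concl} discusses what remains open. All proofs are in the Appendix.

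\section{The truncated pairwise likelihood estimator}\label{sec:method}

\subsection{The penalized score criterion}

For $e=jk$, let $X_e=(X_j,X_k)^\top$, let $\Theta_{[e]}$ be its covariance matrix, and put $\Omega=\Theta_{[e]}^{-1}$ and $Y=\Omega X_e$. The Gaussian log-likelihood of $X_j$ has derivative
\[
s_j=\frac{X_j^2-\theta_{jj}}{2\theta_{jj}^2}
\]
with respect to $\theta_{jj}$. The Gaussian log-likelihood of $X_e$ has derivatives
\[
u_{e,j}=\tfrac12(Y_j^2-\Omega_{jj}),\qquad
u_{e,k}=\tfrac12(Y_k^2-\Omega_{kk}),\qquad
u_{e,0}=Y_jY_k-\Omega_{jk}
\]
with respect to $\theta_{jj}$, $\theta_{kk}$ and $\theta_e$. Let $U$ be the square matrix of order $p(p+1)/2$ whose columns are these marginal and bivariate gradients. Set $J=\E(U^\top U)$, and let $h$ be the vector of diagonal entries of $J$.

A hat means that $\Theta$ is replaced by $S$, and the law $P$ of $X$ by the empirical law $\hat P$. The TPL criterion of \cite{CFH} is
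\begin{equation}\label{eq:crit}
\tfrac12w^\top\hat Jw-w^\top\hat h+\frac\lambda n\sum_e\frac{|w_e|}{S_e^2},\qquad\lambda\ge0,
\end{equation}
with $w_e=0$ imposed if $S_e=0$. The marginal coefficients $w_{jj}$ are not penalized.\footnote{We follow the definition of the scores as gradients in \cite{CFH}; a common factor only rescales $\lambda$. The marginal score displayed there has an extra factor 2 relative to the bivariate ones. Keeping this factor changes only the vector $b$ in \eqref{eq:Hb}, and Theorems \ref{thm:main} and \ref{thm:general} and Corollary \ref{cor:old} hold with the same proofs. The sign of the linear term is that of the population criterion in \cite{CFH}; reversing it does not change the support of a minimizer.}

\subsection{Elimination of the marginal coefficients}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$, and let $\Pi_j$ be the projection onto the orthogonal complement of $s_j$. Put $a_e=\|u_{e,0}\|^2$, and define a positive semidefinite matrix $H$ and a vector $b$, indexed by pairs, by
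\begin{equation}\label{eq:Hb}
H_{ef}=a_e\mathbb I(e=f)+\sum_{j\in e\cap f}\langle\Pi_ju_{e,j},\Pi_ju_{f,j}\rangle,\qquad
b_e=a_e+\sum_{j\in e}\langle u_{e,j},u_{e,j}-s_j\rangle.
\end{equation}

\begin{proposition}\label{prop:reduce}
(i) Up to an additive constant, the minimum of \eqref{eq:crit} over the marginal coefficients is the following function of $w=(w_e)$:
\begin{equation}\label{eq:red}
\tfrac12w^\top\hat Hw-w^\top\hat b+\frac\lambda n\sum_e\frac{|w_e|}{S_e^2}.
\end{equation}
(ii) We have $u_{e,j}=s_j+\theta_ev_{e,j}$, where $v_{e,j}$ is an even quadratic polynomial in $X_e$ whose coefficients are smooth functions of the positive definite matrix $\Theta_{[e]}$. Hence
\begin{equation}\label{eq:factor}
H_{ef}=a_e\mathbb I(e=f)+\theta_e\theta_fG_{ef},\qquad
G_{ef}=\sum_{j\in e\cap f}\langle\Pi_jv_{e,j},\Pi_jv_{f,j}\rangle,
\end{equation}
and the same identity holds with hats.
\end{proposition}

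\subsection{Choice of $\lambda$}

Fix $\gamma>0$ and let $T_e=nS_e^2/(S_e^2+S_{jj}S_{kk})$ for $e=jk$. Call a minimizer $w$ of \eqref{eq:red} \emph{accepted} if $T_e>\gamma$ whenever $w_e\ne0$. The rule of \cite{CFH} takes $\hat\lambda$ to be the infimum of the values of $\lambda$ that have an accepted minimizer. With $\hat w$ the accepted minimizer at $\hat\lambda$, the selected set is $\hE=\{e:\hat w_e\neq0\}$. We do not assume that $\hat J$ is invertible. Existence and uniqueness of $\hat w$ are included in the event $\{\hE=\cE\}$ and will be proved.

The estimator $\hat\Theta$ agrees with $S$ on the diagonal and on $\hE$, and is zero elsewhere. On $\{\hE=\cE\}$ it equals the oracle estimator of \cite{CFH}, so each consistency statement below is also an oracle property.

\section{Properties}\label{sec:prop}

Let $V$ be the set of endpoints of edges in $\cE$, and let $\xi=\cE\cup\{jj:j\in V\}$. Index sets used as subscripts denote subvectors and principal submatrices. The conditions of \cite{CFH}, all uniform in $n$, can be stated as follows.
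\begin{itemize}
\item[\bf C1] The nonzero entries of $\Theta$ are bounded away from zero and infinity in absolute value.
\item[\bf C2] $J$, $J_\xi^{-1}$ and $J_\xi^{-1}h_\xi$ have bounded entries.
\item[\bf C3] The $L_1$-distance from $h_\xi$ to the span of any $|\xi|-1$ columns of $J_\xi$ is bounded away from zero.
\item[\bf C4] For some $r,c>0$, $\Pr(|X_j|>t)<c\exp(-t^r)$ for all $j$ and $t\ge0$.
\end{itemize}
We work with the following conditions, in which $c_0\geq1$ and $r>0$ are fixed.
\begin{itemize}
\item[\bf A1] $c_0^{-1}\le\theta_{jj}\le c_0$ for all $j$, $\det\Theta_{[e]}\ge c_0^{-1}$ for all $e$, and $\var(X_j^2)\ge c_0^{-1}$ for $j\in V$.
\item[\bf A2] $H_\cE$ is invertible, and $w^*=H_\cE^{-1}b_\cE$ satisfies $c_0^{-1}\le|w_e^*|\le c_0$ for $e\in\cE$.
\item[\bf A3] $\Pr(|X_j|>t)\le c_0\exp(-t^r/c_0)$ for all $j$ and $t\ge0$.
\item[\bf A4] $a_e\ge c_0^{-1}$ for $e\in\cE$.
\end{itemize}

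By Lemma \ref{lem:CA}, C1--C4 imply A1--A3. The latter are weaker, since they allow vanishing covariances and do not constrain the marginal coefficients. Condition A4 is used only where stated. For Gaussian data it follows from A1 after enlarging $c_0$, because $a_e=\Omega_{jj}\Omega_{kk}+\Omega_{jk}^2\geq(\theta_{jj}\theta_{kk})^{-1}$.

Let $\tmin$ and $\tmax$ be the smallest and largest values of $|\theta_e|$ on $\cE$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, $\|\cdot\|_2$ is the operator norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. In addition to \eqref{eq:Lambda}, put
\begin{gather*}
K=\max\{1,\|H_\cE^{-1}\|_\infty\},\qquad D=1+d\,\tmax,\qquad\ell=\log(n+m_0),\\
\delta_n=\sqrt{\frac Ln}+\frac{L^{2/r}}n,\qquad
\eps_n=\sqrt{\frac\ell n}+\frac{\ell^{4/r}}n.
\end{gather*}

\begin{theorem}[Finite-sample selection]\label{thm:main}
Assume A1--A3 and $D^2L\le c_0n$. There are $c_1,C_1>0$, depending only on $c_0$ and $r$, with the following property. If
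\begin{equation}\label{eq:main}
KD\eps_n\le c_1\qquad\text{and}\qquad K\Lambda_n\le c_1\tmin^2,
\end{equation}
then the interval
\begin{equation}\label{eq:gamma}
C_1n\delta_n^2\le\gamma\le n\tmin^2/C_1
\end{equation}
is nonempty, and $\Pr(\hE=\cE)\ge1-C_1/n$ for every $\gamma$ in it.
\end{theorem}

Given $K$ and $D$, the number of edges enters only through its logarithm. The left end of \eqref{eq:gamma} does not depend on the graph or on the signal strength. When $L\le n^{r/4}$ we have $\Lambda_n\le3L/n$. For bounded $K$ the required signal then has order $(L/n)^{1/2}$. For $p\geq n$ no method can improve this order, by the usual application of Fano's inequality to a single correlated Gaussian pair in an unknown position.

The next result makes no reference to $K$.

\begin{theorem}[Selection consistency for arbitrary graphs]\label{thm:general}
Assume A1--A4 and $D^2L\le c_0n$. If
\[
d\,m_0(\log n)^{1+4/r}=o(n)\qquad\text{and}\qquad m_0^{1/2}\Lambda_n=o(\tmin^2),
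\]
then $\Pr(\hE=\cE)\to1$ for $\gamma$ satisfying \eqref{eq:gamma}.
\end{theorem}

Under C1--C4, both $K$ and $d$ can be bounded in terms of $m_0$. This allows a direct comparison with \cite{CFH}.

\begin{corollary}[Consistency under C1--C4]\label{cor:old}
Assume C1--C4, $m_0\Lambda_n\to0$, $n\delta_n^2=o(\gamma)$ and $\gamma=o(n)$. Then $\Pr(\hE=\cE)\to1$ in each of the following cases:
\begin{itemize}
\item[(i)] $m_0^3\log n=o(n)$;
\item[(ii)] A4 holds and $m_0=O(n^{2/3-c})$ for some $c>0$.
\end{itemize}
\end{corollary}

Part (i) contains Theorem 4 of \cite{CFH}. Indeed, under \eqref{eq:old} we have $L=O(n^{r_1})$ and $L^{4/r}=o(n)$, so $\Lambda_n$ and $\delta_n^2$ are $O(n^{r_1-1})$. Moreover, $r_2<1/4$ and $r_1+r_2<(1+r)/(8+r)<1$. The values of $\gamma$ allowed there lie between the orders $n^{r_1+4/(8+r)}$ and $n^{1-2r_2}$, and are therefore covered.

We now turn to necessity. For $\beta>0$, let $\mathcal F_\beta$ consist of the symmetric densities $\varphi$ on $\mathbb R$ that have variance one and fourth moment at most three, satisfy the tail bound in A3 for some constant, and obey
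\[
\inf_x\varphi(x)\exp(\beta|x|^r)>0.
\]
The standard normal density qualifies when $r=2$ and $\beta=1/2$. For every $r$ and $\beta$ there is a member with fourth moment less than three. To obtain one, mix a centred uniform law with a small proportion of the density proportional to $\exp(-\beta|x|^r)$, and adjust the width of the uniform law to get variance one.

Given $\varphi\in\mathcal F_\beta$, $0<\theta\le1/2$ and $1\le m_0\le p/4$, let $Z_1,\dots,Z_p$ be independent with density $\varphi$, and set
\begin{equation}\label{eq:match}
X_{2l}=\theta Z_{2l-1}+(1-\theta^2)^{1/2}Z_{2l}\quad(1\le l\le m_0),\qquad X_j=Z_j\quad\text{for all other }j.
\end{equation}
This model satisfies A1--A4 with $d=K=1$; see Lemma \ref{lem:match}.

\begin{theorem}[Failure for every value of the penalty]\label{thm:lower}
Fix $\varphi\in\mathcal F_\beta$ and consider \eqref{eq:match} with $p\ge n$. There is $c_2>0$, depending only on $\varphi$, $\beta$ and $r$, with the following property. Suppose that either
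\begin{itemize}
\item[(i)] $\theta^2\le c_2\min(\Lambda_n,1)$; or
\item[(ii)] $\theta=1/2$ and $\log m_0\ge3\cdot6^r\beta\,n^{r/4}$.
\end{itemize}
Then, with probability tending to one, there is no $\lambda\ge0$ for which \eqref{eq:red} has a minimizer with support $\cE$.
\end{theorem}

Part (i) matches the signal condition in \eqref{eq:main} up to a constant, so each of the three terms of $\Lambda_n$ is needed. Combining Theorems \ref{thm:main} and \ref{thm:lower} gives the announced characterization.

\begin{corollary}[Exact range of selection consistency]\label{cor:exact}
Fix $r>0$ and sequences $p$ and $m_0$ with $1\le m_0\le p/4$. The following are equivalent.
\begin{itemize}
\item[(a)] $\log p=o(n^\kappa)$ and $\log m_0=o(n^{r/4})$.
\item[(b)] For every sequence of distributions with these values of $p$ and $m_0$ that satisfies C1--C4 and has bounded $d$ and $K$, some choice of $\gamma$ gives $\Pr(\hE=\cE)\to1$.
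\end{itemize}
Under (a), one may always take $\gamma=n\delta_n$.
\end{corollary}

Thresholding the statistics $T_e$ recovers covariances bounded away from zero whenever $\log p=o(n^{\min(1,r/2)})$. This standard fact is contained in Lemmas \ref{lem:conc} and \ref{lem:pert}(iii). Since $\kappa<\min(1,r/2)$ for $r<4$, the range of TPL is then strictly smaller than that of thresholding.

The gap comes from the empirical fourth moments in $\hat J$, and it can be removed. We use the pilot construction of \cite{ABFL}. Form $n_0=\lceil24L\rceil$ disjoint groups of $\lfloor n/n_0\rfloor$ observations, and take the entrywise median of their second-moment matrices. Let $\tilde S$ be a positive semidefinite matrix nearest to this median in $\|\cdot\|_{\max}$. Define $\tilde\cE$ by the procedure of Section \ref{sec:method}, with $\tilde S$ in place of $S$ and $N(0,\tilde S)$ in place of $\hat P$.

\begin{theorem}[Model-based score covariance]\label{thm:model}
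Suppose that $\max_j\E X_j^4\le c_0$ and that the law $N(0,\Theta)$ satisfies A1 and A2. Compute $K$ under this law. There are $c_3,C_3>0$, depending only on $c_0$, such that $\Pr(\tilde\cE=\cE)\ge1-1/n$ whenever
\[
KD\sqrt{L/n}\le c_3,\qquad KL/n\le c_3\tmin^2,\qquad C_3L\le\gamma\le n\tmin^2/C_3.
\]
\end{theorem}

For bounded $K$ and $D$, this version attains the signal rate $(L/n)^{1/2}$ throughout $\log p=o(n)$, as robust thresholding does. It needs neither exponential tails nor a restriction on $m_0$.

\section{Examples}\label{sec:ex}

\subsection{Stable covariance structures}

Call two edges adjacent if they share an endpoint, and measure distances between edges accordingly.

\begin{proposition}\label{prop:K}
Assume A1, A3 and A4. Then $H_\cE$ is invertible and the following hold.
\begin{itemize}
\item[(i)] If every connected component has at most $m_*$ edges, then $K\le c_0m_*^{1/2}$.
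\item[(ii)] Suppose that at most $N(t)$ edges lie within distance $t$ of any edge, where $N$ is a fixed function with $\log N(t)=o(t)$. Then $K$ is bounded in terms of $c_0$, $r$ and $N$.
\item[(iii)] There is $c>0$, depending only on $c_0$ and $r$, such that $d\,\tmax^2\le c$ implies $K\le2c_0$ and $1/2\le w_e^*\le3/2$ for all $e\in\cE$.
\end{itemize}
\end{proposition}

Parts (i) and (ii) cover blocks of bounded size, bands of fixed width and finite-range dependence on a lattice. Part (iii) covers every graph with sufficiently small covariances, and it also verifies A2.

It is suggested in Section 3 of \cite{CFH} that near singularity of $\hat J$ prevents $m_0$ from being of order $p$ when $p$ grows exponentially. For the structures above this obstacle does not arise. For instance, under C1--C4 and A4, a band of fixed width is recovered whenever $\log p=o(n^{\min(1,r/4)})$.

\subsection{Comparison of growth rates}

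Table \ref{tab} lists the limiting orders for three tail exponents. For Gaussian data and $L\le n$, the critical signal is
\[
\Lambda_n^{1/2}\asymp\sqrt{L/n}+L^{3/2}/n.
\]
It departs from the optimal rate at $\log p\asymp n^{1/2}$ and reaches constant order at $\log p\asymp n^{2/3}$.

\begin{table}[ht]
\centering
\caption{Limiting orders under C1--C4. The rows from Corollary \ref{cor:old} also require $m_0\Lambda_n\to0$.}\label{tab}
\medskip
\begin{tabular}{llccc}
\hline
Quantity&Result&$r=1$&$r=2$&$r=4$\\
\hline
$\log p$&Theorem 4 of \cite{CFH}&$n^{1/9}$&$n^{1/5}$&$n^{1/3}$\\
$\log p$&Corollary \ref{cor:exact} (bounded $d,K$; exact)&$n^{3/8}$&$n^{2/3}$&$n$\\
\hline
$m_0$&Theorem 4 of \cite{CFH}&$n^{1/36}$&$n^{1/20}$&$n^{1/12}$\\
$m_0$&Corollary \ref{cor:old}(i) (any graph)&$n^{1/3}$&$n^{1/3}$&$n^{1/3}$\\
$m_0$&Corollary \ref{cor:old}(ii) (any graph, with A4)&$n^{2/3}$&$n^{2/3}$&$n^{2/3}$\\
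$\log m_0$&Corollary \ref{cor:exact} (bounded $d,K$; exact)&$n^{1/4}$&$n^{1/2}$&$n$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and open questions}\label{sec:concl}

On stable graphs of bounded degree, the range of TPL is set by two effects. Among many null pairs, one eventually has both a large sample covariance and a large empirical fourth moment, and it outranks a true pair. Among many true pairs, one eventually contains an observation that cancels its coefficient. These effects give the exponents $\kappa$ and $r/4$. No tuning rule avoids them, but a model-based score covariance does.

We do not claim that the exponents $1/3$ and $2/3$ for arbitrary graphs are optimal, nor that Theorem \ref{thm:main} has the best dependence on $K$ and $D$ when these diverge. It would also be useful to understand the case in which some population coefficients $w_e^*$ tend to zero. Both C3 and A2 exclude this case.

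\appendix
\section*{Appendix: Proofs}

The constants $c,C>0$ may change from line to line. In the upper bounds they depend only on $r$ and the constants in the assumed conditions. In the lower bounds they may depend on $\varphi$, $\beta$ and $r$. We write $Pq$ and $\hat Pq$ for the expectations of a function $q$, and $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ for the inner product and norm of $L^2(\hat P)$.

\begin{proof}[\bf Proof of Proposition \ref{prop:reduce}]
The argument is algebraic, so we omit hats. Put $F_j=\sum_{e\ni j}w_eu_{e,j}$. The vector $Uw$ has coordinate $w_eu_{e,0}$ in position $e$ and $w_{jj}s_j+F_j$ in position $jj$. Thus
\[
\tfrac12w^\top Jw-w^\top h=\sum_e\big(\tfrac12a_ew_e^2-h_ew_e\big)+\sum_j\big(\tfrac12\|w_{jj}s_j+F_j\|^2-w_{jj}\|s_j\|^2\big).
\]
The $j$th term of the last sum has minimum $\frac12\|\Pi_jF_j\|^2+\langle F_j,s_j\rangle-\frac12\|s_j\|^2$. It is attained at
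\begin{equation}\label{eq:marg}
w_{jj}=1-\langle F_j,s_j\rangle/\|s_j\|^2,
\end{equation}
or at every $w_{jj}$ if $\|s_j\|=0$. Since $h_e=a_e+\sum_{j\in e}\|u_{e,j}\|^2$, this proves (i).

The coefficients of $u_{e,j}-s_j$ are rational functions of $\Theta_{[e]}$, with denominators that are products of powers of $\theta_{jj}$ and $\det\Theta_{[e]}$. They vanish when $\theta_e=0$, so their numerators are divisible by $\theta_e$. As $\Pi_js_j=0$, (ii) follows.
\end{proof}

\begin{lemma}\label{lem:CA}
Conditions C1--C4 imply A1--A3 for some $c_0$. They also imply $K\le Cm_0$ and $d^2\le Cm_0$.
\end{lemma}

\begin{proof}
Condition A3 and the bounds on $\theta_{jj}$ are immediate. For $e=jk$, the $2\times2$ matrix $A=YY^\top-\Omega$ has mean zero, and $\det(\Omega+A)=0$. Taking expectations gives
\[
\det\Omega=-\E\det A=\E(u_{e,0}^2-4u_{e,j}u_{e,k})\le2h_e\le C,
\]
so $\det\Theta_{[e]}\ge c$. For $l\in\xi$, positive definiteness gives $J_{ll}(J_\xi^{-1})_{ll}\ge1$. By C2, both factors are therefore bounded below. Taking $l=jj$ bounds $\var(X_j^2)=4\theta_{jj}^4J_{ll}$ below, and A1 follows.

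By the proof of Proposition \ref{prop:reduce}, $H_\cE$ is the Schur complement of the marginal block in $J_\xi$, and $w^*$ consists of the pair coordinates of $\bar w=J_\xi^{-1}h_\xi$. Hence $H_\cE^{-1}$ is a submatrix of $J_\xi^{-1}$, which gives $K\le Cm_0$. Also $|w_e^*|\le C$. As $x$ ranges over vectors with $x_l=0$, the residual $y=h_\xi-J_\xi x$ ranges over the hyperplane $(J_\xi^{-1}y)_l=\bar w_l$. The distance in C3 is thus
\begin{equation}\label{eq:C3}
|\bar w_l|\big/\max_{l'}|(J_\xi^{-1})_{ll'}|.
\end{equation}
The denominator is bounded below, so $|\bar w_l|\ge c$. This proves A2.

Finally, let $j$ have degree $d$, and let $W=\sum_k\sign(\theta_{jk})X_k$, summed over its neighbours. Then
\[
(d\,\tmin)^2\le\cov(X_j,W)^2\le C\var(W)\le C(d+2m_0)\le Cm_0.\qedhere
\]
\end{proof}

Let $\hat P$ be any law on $\mathbb R^p$ with second-moment matrix $S$, and let $Q\ge1$. We call $\hat P$ \emph{$(\delta,Q,\eps)$-close} to $P$ if
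\[
\|S-\Theta\|_{\max}\le\delta,\qquad\max_{j\le p}\hat PX_j^4\le Q,\qquad|\hat Pq-Pq|\le\eps
\]
for every monomial $q$ of degree two or four in $(X_j)_{j\in V}$. Fourth moments of variables outside $V$ need not be estimated consistently.

\begin{lemma}\label{lem:conc}
Assume A3 and $L\le c_0n$, and put $Q_n=1+L^{4/r}/n$. With probability at least $1-C/n$, the empirical law is $(C\delta_n,CQ_n,C\eps_n)$-close to $P$.
\end{lemma}

\begin{proof}
We use the following inequality, which is Bernstein's inequality for $\alpha\ge1$ and follows from Theorem 3.1 of \cite{KC} for $\alpha<1$. If $\Pr(|W|>x)\le A\exp(-x^\alpha/A)$ for all $x\geq0$, then the mean $\bar W$ of $n$ independent copies satisfies
\[
\Pr\Big\{|\bar W-\E W|>C_{A,\alpha}\Big(\sqrt{t/n}+t^{\max(1,1/\alpha)}/n\Big)\Big\}\le2\exp(-t),\qquad t\geq0.
\]
For $t\le Cn$, a term $t/n$ is absorbed by $\sqrt{t/n}$. Under A3, a monomial of degree $k$ satisfies the hypothesis with $\alpha=r/k$. Take $t=3L$ for the at most $2p^2$ monomials $X_jX_k$ and $X_j^4$. Take $t=5\ell\le10L$ for the at most $2(2m_0)^4$ monomials in the variables of $V$. A union bound finishes the proof.
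\end{proof}

The next two lemmas are deterministic.

\begin{lemma}\label{lem:pert}
Assume A1 and A3. Let $\hat P$ be $(\delta,Q,\eps)$-close to $P$, with $\delta\le c\,\tmin$ and $\eps\le c$ for a sufficiently small $c$. Then:
\begin{itemize}
\item[(i)] For $e\in\cE$, $|\hat a_e-a_e|+|\hat b_e-b_e|\le C\eps$. For $j\in e$, the polynomials $\Pi_ju_{e,j}$ and $\hat\Pi_j\hat u_{e,j}$ have bounded coefficients, which differ by at most $C\eps$. Moreover, $\|\hat H_\cE-H_\cE\|_\infty\le CD\eps$.
\item[(ii)] For $e\notin\cE$, $|\hat b_e|+\sum_{f\in\cE}|\hat H_{ef}|\le C(Q+D\delta Q^{1/2})$.
\item[(iii)] If $Cn\delta^2\le\gamma\le n\tmin^2/C$, then $\{e:T_e>\gamma\}=\cE$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\tmin\le c_0$, all the matrices $\Theta_{[e]}$ and $S_{[e]}$ lie in a fixed compact convex set of positive definite matrices. On this set the coefficients of $s_j$, $u_{e,0}$, $u_{e,j}$ and $v_{e,j}$ are bounded and Lipschitz. Also, $|\theta_e|/2\le|S_e|\le2|\theta_e|$ on $\cE$, and $|S_e|\le\delta$ off $\cE$.

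(i) For edges in $\cE$ and variables in $V$, all inner products among these polynomials are bounded, and they change by at most $C\eps$ when hats are added. By A1, $\|s_j\|^2\geq c$ for $j\in V$, and hence $\|\hat s_j\|_n^2\geq c$. The first two claims follow, and so do the bounds $|G_{ef}|\le C$ and $|\hat G_{ef}-G_{ef}|\le C\eps$ for $e,f\in\cE$. Therefore
\[
|S_eS_f\hat G_{ef}-\theta_e\theta_fG_{ef}|\le C\tmax\eps.
\]
A pair meets at most $2d$ edges, so \eqref{eq:factor} gives the last claim.

(ii) Each of the polynomials attached to $e$ has $L^2(\hat P)$-norm at most $CQ^{1/2}$, whence $|\hat b_e|\le CQ$. For $f\in\cE$ we have $\|\hat v_{f,j}\|_n\le C$. Projections do not increase norms, so \eqref{eq:factor} gives $|\hat H_{ef}|\le C\delta\tmax Q^{1/2}$. At most $2d$ of these entries are nonzero.

(iii) The denominator of $T_e$ lies between two positive constants. Hence $T_e\le Cn\delta^2$ off $\cE$, and $T_e\ge cn\tmin^2$ on $\cE$.
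\end{proof}

\begin{lemma}\label{lem:witness}
Assume A2 and the hypotheses of Lemma \ref{lem:pert}, with $\gamma$ as in its part (iii). For a sufficiently large $C$, put
\[
\lambda_0=Cn\delta^2(Q+D\delta Q^{1/2}),\qquad
\eta_e=\frac{\sign(w_e^*)}{S_e^2},\qquad
w(\lambda)=\hat H_\cE^{-1}\Big(\hat b_\cE-\frac\lambda n\eta\Big).
\]
\begin{itemize}
\item[(i)] If $\hat H_\cE$ is invertible and $\|w(\lambda)-w^*\|_\infty\le1/(2c_0)$ for all $\lambda\in[0,\lambda_0]$, then $\hE=\cE$.
\item[(ii)] The hypothesis of (i) holds if $KD\eps\le c$ and $K\lambda_0\le cn\tmin^2$ for a sufficiently small $c$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\lambda\le\lambda_0$. By A2, $w(\lambda)$ has the signs of $w^*$ and no zero coordinate. It therefore solves the first-order conditions of \eqref{eq:red} restricted to vectors supported in $\cE$. As $\hat H_\cE$ is positive definite, it is the unique restricted minimizer.

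By Lemma \ref{lem:pert}(iii), a minimizer is accepted exactly when its support lies in $\cE$. The only possible accepted minimizer is thus $w(\lambda)$, extended by zeros. By convexity, this vector minimizes \eqref{eq:red} if and only if
\begin{equation}\label{eq:dual}
S_e^2\Big|\hat b_e-\sum_{f\in\cE}\hat H_{ef}w_f(\lambda)\Big|\le\frac\lambda n\qquad\text{for all }e\notin\cE.
\end{equation}
Since $\|w(\lambda)\|_\infty\le2c_0$, Lemma \ref{lem:pert}(ii) shows that \eqref{eq:dual} holds at $\lambda_0$. The set of $\lambda\in[0,\lambda_0]$ satisfying \eqref{eq:dual} is closed, so its least element is $\hat\lambda$. Hence $\hat w$ exists, is unique, and has support $\cE$.

(ii) Lemma \ref{lem:pert}(i) and a Neumann series show that $\hat H_\cE$ is invertible, with $\|\hat H_\cE^{-1}\|_\infty\le2K$. Because $b_\cE=H_\cE w^*$,
\begin{equation}\label{eq:diff}
w(\lambda)-w^*=\hat H_\cE^{-1}\Big(\hat b_\cE-\hat H_\cE w^*-\frac\lambda n\eta\Big)
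\end{equation}
has maximum norm at most $CK\{D\eps+\lambda_0/(n\tmin^2)\}$.
\end{proof}

\begin{lemma}\label{lem:match}
Model \eqref{eq:match} satisfies A1--A4 uniformly in $p$, $m_0$ and $\theta\in(0,1/2]$. It has $d=K=1$, and $1\le b_e\le3$ for $e\in\cE$. If $\theta$ is fixed and $\E Z_1^4<3$, a fixed multiple of $X$ satisfies C1--C4. Multiplying $X$ by a nonzero constant changes neither the minimizers of \eqref{eq:crit} nor the statistics $T_e$.
\end{lemma}

\begin{proof}
Take $e=12$. Put $\nu=\var(Z_1^2)\in(0,2]$ and $\tau=\theta(1-\theta^2)^{-1/2}$, so that $\tau^2\le1/3$. Then $Y_1=Z_1-\tau Z_2$ and $Y_2=(1+\tau^2)^{1/2}Z_2$. Independence gives
\begin{gather*}
a_e=(1+\tau^2)(1+\nu\tau^2),\qquad
4\|u_{e,1}\|^2=\nu(1+\tau^4)+4\tau^2,\qquad
4\|u_{e,2}\|^2=\nu(1+\tau^2)^2,\\
4\langle u_{e,1},s_1\rangle=4\langle u_{e,2},s_2\rangle=4\|s_1\|^2=\nu,\qquad
4\|s_2\|^2=\nu+2(2-\nu)\theta^2(1-\theta^2).
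\end{gather*}
With $\omega=\nu/(4\|s_2\|^2)\in(0,1]$, we obtain
\[
b_e=1+2\tau^2+\tfrac32\nu\tau^2(1+\tau^2)\in[1,3],\qquad H_{ee}=b_e+\nu(1-\omega)/4.
\]
The matrix $H_\cE$ is diagonal, so $K=1$ and $2/3\le w_e^*\le1$. Conditions A1--A4 follow.

If $\nu<2$, then $\omega<1$ and $w_e^*<1$. By \eqref{eq:marg}, the marginal coefficients are $1-w_e^*$ and $1-\omega w_e^*$, both positive. For fixed $\theta$, the matrix $J_\xi$ is block diagonal, with copies of one invertible $3\times3$ block. Thus C1 and C2 hold, and C3 follows from \eqref{eq:C3}. Replacing $X$ by $\sigma X$ multiplies all of \eqref{eq:crit} by $\sigma^{-4}$ and leaves $T_e$ unchanged. A sufficiently small fixed $\sigma>0$ preserves C1--C3 and gives C4.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Since $L\ge1$,
\[
\delta_n^2\le\delta_n^2Q_n\le4\Lambda_n,\qquad\delta_n^2\le4LQ_n/n.
\]
Work on the event of Lemma \ref{lem:conc}, with $(\delta,Q,\eps)=(C\delta_n,CQ_n,C\eps_n)$. The last inequality and $D^2L\le c_0n$ give $D\delta\le CQ^{1/2}$. Consequently,
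\begin{equation}\label{eq:lam0}
\lambda_0\le Cn\Lambda_n.
\end{equation}
Choose $C_1$ so large that \eqref{eq:gamma} implies the hypothesis of Lemma \ref{lem:pert}(iii) and the event has probability at least $1-C_1/n$. Then choose $c_1$ small. As $K,D\geq1$, \eqref{eq:main} makes the interval \eqref{eq:gamma} nonempty and implies the hypotheses of Lemmas \ref{lem:pert} and \ref{lem:witness}(ii). Hence $\hE=\cE$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:general}]
For large $n$ we have $d\le m_0\le n$ and $\eps_n^2\le C\log n/n$. Also $\delta_n=o(\tmin)$. On the event of Lemma \ref{lem:conc}, Lemma \ref{lem:pert} and \eqref{eq:lam0} therefore apply, and $\hat a_e\ge1/(2c_0)$ on $\cE$. We bound \eqref{eq:diff} in Euclidean norm. In this proof, sums over pairs run over $\cE$.

Write $z_{e,j}=\Pi_ju_{e,j}$ and $R_j=\sum_{e\ni j}w_e^*z_{e,j}$. By \eqref{eq:Hb},
\begin{equation}\label{eq:energy}
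\sum_{j\in V}\|R_j\|^2\le w^{*\top}H_\cE w^*=b_\cE^\top w^*\le Cm_0,
\qquad\text{so}\qquad
\sum_e\sum_{j\in e}(1+\|R_j\|^2)\le Cdm_0.
\end{equation}
Define $B:\mathbb R^\cE\to\bigoplus_{j\in V}L^2(\hat P)$ by $(Bw)_j=\sum_{e\ni j}w_e\hat z_{e,j}$, and let $B^*$ be its adjoint. Then $\hat H_\cE=\diag(\hat a_e)+B^*B$. It follows that $\hat H_\cE$ is invertible, that $\|\hat H_\cE^{-1/2}B^*\|_2\le1$, and that
\begin{equation}\label{eq:op}
\|\hat H_\cE^{-1}\|_2\le C,\qquad\|\hat H_\cE^{-1}B^*\|_2\le C.
\end{equation}
Regarding the polynomials $R=(R_j)$ as elements of $L^2(\hat P)$, we have
\[
\hat b_\cE-\hat H_\cE w^*=g-B^*(Bw^*-R),\qquad
g_e=\hat b_e-\hat a_ew_e^*-\sum_{j\in e}\langle\hat z_{e,j},R_j\rangle_n.
\]
If $d_j$ is the degree of $j$, Lemma \ref{lem:pert}(i) yields
\[
\sum_{j\in V}\|(Bw^*)_j-R_j\|_n^2\le C\eps_n^2\sum_jd_j^2\le Cdm_0\eps_n^2\to0.
\]

The population version of $g_e$ is zero. Subtracting it and using Lemma \ref{lem:pert}(i) again gives
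\[
|g_e|\le C\sum_{j\in e}\Big\{\eps_n(1+\|R_j\|)+\sum_q|(\hat P-P)(qR_j)|\Big\},
\]
where $q$ runs over the four monomials of degree zero or two in $X_e$. By A3, $\E(qR_j)^4\le Cd^4$, and $\Pr(|q|>t)\le n^{-4}$ for $t=C(\log n)^{2/r}$. Splitting according to whether $|q|\le t$ and using the Cauchy--Schwarz inequality, we get
\[
n\,\E\{(\hat P-P)(qR_j)\}^2\le\E(qR_j)^2\le t^2\|R_j\|^2+Cd^2n^{-2}\le C(\log n)^{4/r}(1+\|R_j\|^2).
\]
By \eqref{eq:energy} and Markov's inequality, $\|g\|_2^2=O_p\{dm_0(\log n)^{1+4/r}/n\}=o_p(1)$.

Finally, $\lambda_0\|\eta\|_2/n\le Cm_0^{1/2}\Lambda_n/\tmin^2\to0$. Equations \eqref{eq:diff} and \eqref{eq:op} now give $\sup_{\lambda\le\lambda_0}\|w(\lambda)-w^*\|_2=o_p(1)$, and Lemma \ref{lem:witness}(i) applies.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:old}]
By Lemma \ref{lem:CA}, A1--A3 hold, $K\le Cm_0$, and both $d$ and $D$ are at most $Cm_0^{1/2}$. By C1, $\tmin\ge c$. Hence $D^2L/n$ and $K\Lambda_n/\tmin^2$ are $O(m_0\Lambda_n)=o(1)$, and \eqref{eq:gamma} holds for large $n$. In case (i), $KD\eps_n\le C(m_0^3\log n/n)^{1/2}\to0$, so Theorem \ref{thm:main} applies. In case (ii), $dm_0\le Cm_0^{3/2}=O(n^{1-3c/2})$, so Theorem \ref{thm:general} applies.
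\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Let $\mathcal N$ be a set of $\lfloor p/4\rfloor$ disjoint pairs of variables outside $V$. Suppose that $w$ minimizes \eqref{eq:red} and has support $\cE$. The pairs in $\cE\cup\mathcal N$ are disjoint, so the first-order conditions give
\[
\hat b_e=\hat H_{ee}w_e+\frac{\lambda\sign(w_e)}{nS_e^2}\quad(e\in\cE),\qquad
S_e^2|\hat b_e|\le\frac\lambda n\quad(e\in\mathcal N).
\]
As $\hat H_{ee}\ge0$, it follows that
\begin{equation}\label{eq:nec}
\max_{e\in\mathcal N}S_e^2|\hat b_e|\le\min_{e\in\cE}S_e^2|\hat b_e|.
\end{equation}
This inequality does not involve $\lambda$. We show that its probability tends to zero.

By \eqref{eq:Hb}, $\hat b_e=\hat P\psi(X_e;S_{[e]})$, where
\[
\psi(x;\Sigma)=u_{e,0}^2+\sum_{j\in e}u_{e,j}(u_{e,j}-s_j),
\]
with the scores evaluated at $X_e=x$ and $\Theta_{[e]}=\Sigma$. This is an even quartic polynomial in $x$, with coefficients smooth in $\Sigma$. It equals $x_1^2x_2^2/(\Sigma_{11}\Sigma_{22})^2$ when $\Sigma_{12}=0$.

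\medskip
{\bf Part (i).} For a small constant $\alpha\in(0,1/4)$, put
\[
L_*=\min(L,n^\kappa),\qquad\zeta=\alpha(L_*/n)^{1/2},\qquad t=\alpha L_*^{1/r}.
\]
Then $\zeta\le\alpha$, $n^{1/2}\zeta\to\infty$, $t\to\infty$ and $t^2/n\le n^{-1/4}$. Fix $e=jk\in\mathcal N$. Define a law $\widetilde\Pr$ under which its $n$ observations are independent, the first has density $\varphi(x_1)\varphi(x_2)$ conditioned on $[t,2t]^2$, and the others have density
\[
\{1+\zeta\sign(x_1x_2)\}\varphi(x_1)\varphi(x_2).
\]
The Kullback--Leibler divergence of $\widetilde\Pr$ from the original law satisfies
\[
\mathrm{KL}\le2\beta(2t)^r+C+n\zeta^2\le\{2\beta(2\alpha)^r+\alpha^2\}L+C\le L/4+C
\]
if $\alpha$ is small enough.

The tilt leaves the joint law of $(|X_j|,|X_k|)$ unchanged, and it gives $X_jX_k$ the mean $\mu^2\zeta$, where $\mu=\E|Z_1|\in(0,1]$. By Chebyshev's inequality, under $\widetilde\Pr$ both $S_{jj}$ and $S_{kk}$ tend to one in probability. For the same reason, with $\widetilde\Pr$-probability tending to one,
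\[
\frac{t^2}n+\frac{\mu^2\zeta}2\le S_e\le2\alpha,\qquad
\hat PX_j^2X_k^2\ge\frac12+\frac{t^4}n,\qquad
\hat P(X_j^4+X_k^4)\le7+\frac{32t^4}n.
\]
Compare $\psi$ with its value at $\Sigma_{12}=0$. With a constant $C$ not depending on $\alpha$, we obtain
\[
\hat b_e\ge\tfrac12\hat PX_j^2X_k^2-C\alpha\hat P(1+X_j^4+X_k^4)\ge\tfrac18(1+t^4/n),
\]
provided $\alpha$ is small enough. Fix such an $\alpha$. Then
\[
S_e^2\hat b_e\ge c\Big(\zeta^2+\frac{t^4}{n^2}\Big)\Big(1+\frac{t^4}n\Big)
\ge c_*\Big(\frac{L_*}n+\frac{L_*^{1+4/r}}{n^2}+\frac{L_*^{8/r}}{n^3}\Big)\ge c_*\min(\Lambda_n,1)
\]
for some $c_*>0$. The last step holds because one of the three terms equals one if $L_*=n^\kappa$.

Let $A_e=\{S_e^2\hat b_e\ge c_*\min(\Lambda_n,1)\}$, so that $\widetilde\Pr(A_e)\ge1/2$ for large $n$. The data-processing inequality gives $\mathrm{KL}\ge\widetilde\Pr(A_e)\log\{1/\Pr(A_e)\}-\log2$. Since $L\le\log(2p)$, we conclude that $\Pr(A_e)\ge cp^{-1/2}$. The events $A_e$, $e\in\mathcal N$, are independent, so at least one of them occurs with probability tending to one.

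For the true pair $12$, we have $S_{12}=\theta+O_p(n^{-1/2})$, and $|\hat b_{12}|\le4$ with probability tending to one by Lemma \ref{lem:match}. The right side of \eqref{eq:nec} is thus at most $8\theta^2+O_p(n^{-1})$. As $n\min(\Lambda_n,1)\to\infty$, the choice $c_2=\min(c_*/16,1/4)$ proves (i).

\medskip
{\bf Part (ii).} For one fixed $e\in\mathcal N$, $\hat b_e\to1$ in probability and $n^{1/2}S_e$ is asymptotically standard normal. Hence the left side of \eqref{eq:nec} exceeds $n^{-2}$ with probability tending to one. It suffices to find a true pair with $S_e^2|\hat b_e|\le n^{-3}$.

Fix $e\in\cE$. For large $n$, with probability at least $1/2$,
\[
\Big|n^{-1}\sum_{i\ge2}q(X_e^{(i)})-Pq\Big|\le n^{-1/4}
\]
for all monomials $q$ of degree two or four in $X_e$. Condition on observations $2,\dots,n$ with this property, and write $X_e^{(1)}=n^{1/4}x$. The first observation adds $n^{-1/2}q(x)$ to $\hat Pq$ if $q$ has degree two, and it adds $q(x)$ if $q$ has degree four. Therefore, uniformly over $\|x\|_2\le10$ and over the conditioning values,
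\[
S_{[e]}=\Theta_{[e]}+o(1),\qquad\hat b_e=b_e+\psi_4(x)+o(1),
\]
where $\psi_4$ is the homogeneous quartic part of $\psi(\cdot\,;\Theta_{[e]})$. For the same reason, $x\mapsto\hat b_e$ is Lipschitz on this ball, with a constant that does not depend on $n$ or on the conditioning values.

Put $y=\Theta_{[e]}^{-1}x$, so that $x_1=y_1+y_2/2$ and $x_2=y_2+y_1/2$. Then
\[
\psi_4(x)=y_1^2y_2^2+\tfrac14\sum_{j=1}^2y_j^2(y_j^2-x_j^2)=\tfrac78y_1^2y_2^2-\tfrac14y_1y_2(y_1^2+y_2^2).
\]
At $x^\circ=(11/2,7/2)$ we have $y=(5,1)$ and $\psi_4=-85/8$. Since $1\le b_e\le3$, for large $n$ the value of $\hat b_e$ is positive at $x=0$ and negative at $x^\circ$. It therefore vanishes at some point of the segment between them. On a disc of radius $cn^{-3}$ around that point, $|\hat b_e|\le n^{-3}$ and $|S_e|\le1$.

The point $x^\circ$ corresponds to $Z_e^{(1)}=n^{1/4}(11/2,\sqrt3/2)$. Thus both coordinates of $Z_e^{(1)}$ are at most $6n^{1/4}$ in absolute value throughout the disc. The lower bound on $\varphi$ gives
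\[
\Pr\big(S_e^2|\hat b_e|\le n^{-3}\big)\ge cn^{-6}\exp(-2\cdot6^r\beta\,n^{r/4}).
\]
These events are independent over $e\in\cE$, and $m_0$ times the right side tends to infinity. One of them therefore occurs with probability tending to one.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:exact}]
Under (a), $\Lambda_n$, $\delta_n$ and $\eps_n$ tend to zero; for $\eps_n$ we also use $\ell\le2L=o(n)$. Lemma \ref{lem:CA} and Theorem \ref{thm:main} give (b) with $\gamma=n\delta_n$.

Suppose that $\log p\ge cn^\kappa$ along a subsequence. Along it, eventually $p\geq n$ and $\Lambda_n$ is bounded below. Theorem \ref{thm:lower}(i) then applies with a small fixed $\theta$. Suppose instead that $\log m_0\ge cn^{r/4}$ along a subsequence. Again $p\geq n$ eventually, and Theorem \ref{thm:lower}(ii) applies with $\beta=c/(3\cdot6^r)$. In both cases choose $\varphi$ with fourth moment below three, and rescale as in Lemma \ref{lem:match}. The resulting distributions satisfy C1--C4 with bounded $d$ and $K$, so (b) fails.
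\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:model}]
For small $c_3$ we have $n_0\le n/2$. By Chebyshev's inequality, each group mean of $X_jX_k$ is within $C(L/n)^{1/2}$ of $\theta_{jk}$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $\exp(-n_0/8)\le\exp(-3L)$. Since $\Theta$ is positive semidefinite, the projection at most doubles the largest error. A union bound thus gives $\|\tilde S-\Theta\|_{\max}\le\delta=C(L/n)^{1/2}$ with probability at least $1-1/n$.

Gaussian fourth moments are quadratic polynomials in the covariances. On this event, $\hat P=N(0,\tilde S)$ is therefore $(\delta,C,C\delta)$-close to $P=N(0,\Theta)$. The latter law satisfies A3 with $r=2$, after enlarging $c_0$. Since $D\delta\le C$, we have $\lambda_0\le CL$. For large $C_3$ and small $c_3$, Lemmas \ref{lem:pert} and \ref{lem:witness} apply to this pair of laws and give $\tilde\cE=\cE$.
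\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:K}]
By A4 and \eqref{eq:Hb}, the eigenvalues of $H_\cE$ are at least $1/c_0$. The matrix is block diagonal over connected components. The Cauchy--Schwarz inequality, applied to each row of its inverse, proves (i).

For (ii) we use polynomial approximation of the inverse, in the spirit of Demko et al.\ \cite{DMS}. The entries of $H_\cE$ are bounded, so its eigenvalues are at most $M=CN(1)$, with $M\geq2$. Hence
\[
H_\cE^{-1}=M^{-1}\sum_{t\ge0}(I-H_\cE/M)^t.
\]
A row of the $t$th power has at most $N(t)$ nonzero entries and Euclidean norm at most $\{1-1/(c_0M)\}^t$. Thus $\|H_\cE^{-1}\|_\infty\le M^{-1}\sum_tN(t)^{1/2}\{1-1/(c_0M)\}^t<\infty$.

For (iii), Proposition \ref{prop:reduce}(ii) gives $\|H_\cE-\diag(a_e)\|_\infty\le Cd\,\tmax^2$ and $|b_e-a_e|\le C\tmax$. If $d\,\tmax^2$ is small, a Neumann series yields $K\le2c_0$. With $\mathbf 1$ the vector of ones, we then have
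\[
\|w^*-\mathbf 1\|_\infty\le K\|b_\cE-H_\cE\mathbf 1\|_\infty\le C(\tmax+d\,\tmax^2)\le\tfrac12.\qedhere
\]
\end{proof}

\end{document}
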